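# Optimal noise profiles for rank-one matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the pairwise products of $n$ unknown variables are observed in Gaussian noise, and that a total signal-to-noise ratio $nB$ can be divided in advance among the pairs. We ask which division gives the smallest mean-squared error. For a class of priors that includes the Gaussian and Rademacher distributions, we find the optimum over all groupwise profiles and show that four groups suffice.

For a Gaussian prior the answer is explicit and has three regimes. The best profile is a star for $B\le 1/\sqrt2$, an unbalanced bipartite block for $1/\sqrt2<B<(1+\sqrt2)/2$, and homogeneous beyond that. Ordinary principal component analysis (PCA) attains the optimum.

We then remove the block structure. A Cramér–Rao bound built from self-avoiding walks shows that the asymptotic formula for the error is a lower bound at every finite size, on every weighted graph with degrees at least $7$. The same method shows that the Gaussian optimum cannot be improved by any profile with vanishing entries, and that for $B\le1/40$ and $B\ge4\sqrt2$ it cannot be improved by any profile at all.

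## 1 Introduction

The error of rank-one matrix estimation is known exactly when the noise level is constant on finitely many blocks. Behne and Reeves (2022) proved such a formula and used it to compare several three-group profiles of equal total power. They found that the error curves cross, so the ranking of two profiles depends on the available power. This paper determines the lower envelope of all such curves.

**Spiked matrix model with a budget.** Let $x=(x_1,\dots,x_n)$ have independent entries with law $P$. The observations are

$$Y_{ij}=\sqrt{\lambda_{ij}}\,x_ix_j+W_{ij}\quad(i<j),\qquad Y_i=\sqrt{r_i}\,x_i+W_i,\tag{1}$$

where the noise variables are independent standard Gaussians. The nonnegative numbers $(\lambda_{ij},r_i)$ form the *profile*, with the conventions $\lambda_{ji}=\lambda_{ij}$, $W_{ji}=W_{ij}$ and $\lambda_{ii}=0$. The *budget* and the *degrees* are

$$B=\frac1n\Big(\sum_{i<j}\lambda_{ij}+\sum_i r_i\Big),\qquad d_i=r_i+\sum_j\lambda_{ij}.$$

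Our lower bounds allow the direct observations $Y_i$, but our optimal profiles do not use them. Products do not determine the global sign of $x$, so we consider both

$$\mathsf{mmse}=\frac1n\mathbb E\|x-\mathbb E[x\mid Y]\|^2,\qquad \mathsf{mmse}_\pm=\inf_{\hat x}\frac1n\mathbb E\min_{\pm}\|x\mp\hat x(Y)\|^2 .$$

In the *groupwise* model, $x$ is split into subvectors $\boldsymbol x_1,\dots,\boldsymbol x_K$ with limiting proportions $\beta_1,\dots,\beta_K$, and one observes

$$Y_{k\ell}=\sqrt{\Lambda_{k\ell}/n}\;\boldsymbol x_k\boldsymbol x_\ell^\top+W_{k\ell},\qquad k,\ell=1,\dots,K.\tag{2}$$

Apart from its diagonal entries, this is equivalent to (1) with $r=0$ and $\lambda_{ij}=(\Lambda_{k\ell}+\Lambda_{\ell k})/n$. Its limiting budget is $\beta^\top\Lambda\beta$, the total power used by Behne and Reeves.

### 1.1 Applications

**Allocation of pairwise measurements.** If each measurement of a product has the same cost and noise level, then $B$ is proportional to the total cost. There are two obvious plans. The *homogeneous* plan treats all pairs alike, so every measurement helps both of its variables. The *star* plan compares every variable with a small reference group, which becomes almost perfectly known. For a Gaussian prior, each plan is optimal on a range of budgets, and a third plan beats both in between.

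**Finite-sample lower bounds.** Asymptotic formulas are routinely compared with simulations of moderate size. Theorem 3 gives a condition under which the formula is a valid lower bound for every $n$, with no remainder term.

### 1.2 Comparison with Prior Work

For a given block profile, the limiting error was obtained by Behne and Reeves (2022), extending results such as those of Miolane (2017) for a single rectangular block. Guionnet et al. (2022) treat positive semidefinite block profiles and their kernel limits. Message passing and spectral algorithms were developed by Pak et al. (2023), Rossetti and Reeves (2023) and Mergny et al. (2024). De and Kunisky (2025) prove detection lower bounds for profiles without block structure whose entries are $O(1/n)$. Ferreira and Metz (2026) give an example in which inhomogeneous noise favors detection. These works analyze specified profiles and do not optimize the error over them.

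Spatial coupling (Barbier et al., 2018) does design the profile. It removes a computational gap while preserving the mutual information of the homogeneous model. Observing a few complete rows and columns is a familiar design in matrix completion (Cai et al., 2016). To our knowledge, the optimal trade-off between budget and error in (1) has not been determined before.

Our finite-size argument uses test variables with zero conditional mean, as in the Bayesian bounds of Van Trees (1968) and Weinstein and Weiss (1988). Its closest relative is the certificate method of Sohn and Wein (2025), which expands in orthogonal polynomials of the signal and noise. They also identify paths as the relevant terms for the spiked Wigner model. Their bounds, and those of Fu et al. (2026), concern polynomial estimators under homogeneous noise. Ours apply to all estimators on an arbitrary weighted graph, but require a Gaussian prior. Theorem 3 is analogous to the mean-field bound on the magnetization of Ising ferromagnets (Thompson, 1971).

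## 2 Fundamental Limits

**Assumption 1.** The prior $P$ has mean zero, variance one and finite fourth moment.

For independent $X\sim P$ and $Z\sim\mathcal N(0,1)$, define the scalar overlap

$$F(s)=\mathbb E\big[\mathbb E[X\mid\sqrt s\,X+Z]^2\big].$$

This is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$ (Guo et al., 2011). It acts on vectors entrywise. For $s,t>0$, set

$$\mathsf B(s,t)=\frac{st}{sF(s)+tF(t)},\qquad \mathsf M(s,t)=\frac{(s+t)F(s)F(t)}{sF(s)+tF(t)}.\tag{3}$$

These quantities describe a two-group model in which only one off-diagonal block is observed:

$$\beta_1=\frac{tF(t)}{sF(s)+tF(t)},\qquad\beta_2=1-\beta_1,\qquad\Lambda_{12}=\frac{s}{\beta_2F(t)}=\frac{t}{\beta_1F(s)}.\tag{4}$$

We call this model a *Wishart block*. Its budget is $\mathsf B(s,t)$. The overlaps $(F(s),F(t))$ solve its fixed-point equations, and their weighted average is $\mathsf M(s,t)$.

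Dividing the variables among several such blocks leads to

$$\mathcal M(B)=\sup\Big\{\sum_jp_j\mathsf M(s_j,t_j)\;:\;p_j\ge0,\ \sum_jp_j\le1,\ \sum_jp_j\mathsf B(s_j,t_j)\le B\Big\},\tag{5}$$

where the sums are finite. The function $\mathcal M$ is concave and nondecreasing, and hence continuous on $(0,\infty)$.

**Theorem 1.** *Consider Assumption 1 and let $B>0$.*

*(a) Every groupwise model with $\beta^\top\Lambda\beta\le B$ satisfies*
$$\liminf_{n\to\infty}\mathsf{mmse}_\pm\ge1-\mathcal M(B).$$

*(b) Suppose that $F(s)/s$ is strictly decreasing. For every $\epsilon>0$ there is a groupwise model with $K\le4$ and $\beta^\top\Lambda\beta\le B$ such that*
$$\limsup_{n\to\infty}\mathsf{mmse}_\pm\le1-\mathcal M(B)+\epsilon .$$
*It consists of at most two Wishart blocks, with a small constant added to every entry of $\Lambda$.*

*Both statements also hold for $n^{-2}\mathbb E\|xx^\top-\mathbb E[xx^\top\mid Y]\|_F^2$, with $\mathcal M(B)^2$ in place of $\mathcal M(B)$.*

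The condition in (b) holds whenever $F$ is strictly concave. This includes the Rademacher prior (Deshpande et al., 2017) and the Gaussian prior, for which $F(s)=s/(1+s)$. In the Gaussian case one block suffices, and the optimization can be solved exactly.

**Theorem 2.** *For the standard Gaussian prior, $1-\mathcal M(B)$ equals*

$$\mathcal E(B)=\begin{cases}\dfrac1{1+B},&0\le B\le\dfrac1{\sqrt2},\\[2mm] 1-(3-2\sqrt2)(1+2B),&\dfrac1{\sqrt2}\le B\le\dfrac{1+\sqrt2}2,\\[2mm] \dfrac1{2B},&B\ge\dfrac{1+\sqrt2}2.\end{cases}\tag{6}$$

*This error is attained asymptotically by PCA on one Wishart block. The proportion $\beta$ of the smaller group tends to zero in the first regime, solves*

$$\beta(1-\beta)=(\sqrt2-1)\,B\,(B-1/\sqrt2)\tag{7}$$

*in the second, and equals $1/2$ in the third.*

The homogeneous profile $\lambda_{ij}=2B/n$ has the known limiting error $\min\{1,1/(2B)\}$. It is therefore optimal exactly when its signal-to-noise ratio $2B$ is at least $1+\sqrt2$, well above its weak recovery threshold of $1$.

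The limiting error of PCA is the same for every prior satisfying Assumption 1, so the Gaussian prior is least favorable for the design problem. The optimal profile does depend on the prior. If $P$ has finite support, then $1-F(t)$ decays exponentially, and as $t\to\infty$,

$$\mathsf B(s,t)=s-\frac{s^2F(s)}t+o(1/t),\qquad\mathsf M(s,t)=F(s)+\frac{sF(s)(1-F(s))}t+o(1/t).$$

The star is the limit $t\to\infty$, so it is strictly suboptimal at every positive budget for such priors.

### 2.1 Proof Outline

In a groupwise model, each variable behaves as if it were observed through a scalar channel. The signal-to-noise ratio $s_k$ of this channel is a sum of contributions from the groups. We split group $k$ into pieces in proportion to these contributions. We then pair the piece of $k$ supplied by $\ell$ with the piece of $\ell$ supplied by $k$.

Because the profile is symmetric, this pair is exactly a Wishart block with parameters $(s_k,s_\ell)$. The splitting preserves both the budget and the average overlap, which gives the lower bound in Theorem 1. The condition on $F(s)/s$ ensures that the fixed point of the constructed model is the one that determines its error. Theorem 2 follows because, for the Gaussian prior, $\mathsf M/(1+2\mathsf B)$ depends only on $1/s+1/t$. The proofs are in Appendices A.1–A.3.

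## 3 Optimality Beyond Groupwise Profiles

Throughout this section the prior is standard Gaussian. A general profile can be sparse, contain short cycles, or place a large part of its budget on a few entries. Asymptotic formulas need not describe such a profile. Nevertheless, the usual fixed-point equation

$$\theta_i=F\Big(r_i+\sum_j\lambda_{ij}\theta_j\Big),\qquad i=1,\dots,n,\tag{8}$$

gives a valid bound once the degrees exceed a constant.

**Theorem 3.** *Consider any $n$ and any profile with $\min_id_i\ge7$. If $\theta$ is the largest solution of (8), then*
$$\mathsf{mmse}\ge1-\frac1n\sum_i\theta_i .$$

The next result has no condition on the degrees.

**Theorem 4.** *Consider any $n$ and any profile with budget $B$, and let $\sigma=\frac1n\sum_{i,j}\lambda_{ij}^2$.*

*(a) For every $B$, we have $\mathsf{mmse}\ge\mathcal E(B)-2\sigma^{1/4}$.*

*(b) If $B\le1/40$ or $B\ge4\sqrt2$, then $\mathsf{mmse}\ge\mathcal E(B)$.*

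*Both bounds hold for $\mathsf{mmse}_\pm$ after subtracting $5n^{-1/3}$.*

Since $\sigma\le2B\max_{i,j}\lambda_{ij}$, part (a) shows that the designs of Theorem 2 are asymptotically optimal among all profiles with vanishing entries. Part (b) removes this last restriction at small and large budgets.

Part (b) depends on the loss, and its analogue for estimating $xx^\top$ is false. To see this, take $\lambda_{1j}=B$ for $j>1$ and observe nothing else. Then $x_1^2$ can be estimated consistently from the norm of the observed row. Substitute this estimate into $Bx_1^2(1+Bx_1^2)^{-2}Y_{1i}Y_{1j}$ to estimate $x_ix_j$. The limiting matrix error is

$$1-\mathbb E[F(Bx_1^2)^2]=1-3B^2+O(B^3).$$

By Theorems 1 and 2, the best groupwise error is $1-B^2+O(B^3)$.

To prove Theorem 3, we construct a polynomial in $(x,W)$ that has the same conditional mean as $x_i$ and a small second moment. Its terms are indexed by self-avoiding walks from $i$. These terms reproduce (8), except for an excess caused by steps that return to a visited vertex. One further correction exploits the fluctuations of $\sum_j\lambda_{ij}x_j^2$. When the degrees are at least $7$, the correction outweighs the total excess. The proofs are in Appendices A.4–A.6.

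## 4 Numerical Results

The table evaluates (6) and (7) and compares the optimal error with the two standard plans.

| $B$ | Homogeneous | Star | Optimal | Smaller group $\beta$ |
|---|---|---|---|---|
| 0.5 | 1 | 0.667 | 0.667 | $\to0$ |
| 0.8 | 0.625 | 0.556 | 0.554 | 0.032 |
| 1.0 | 0.500 | 0.500 | 0.485 | 0.141 |
| 1.1 | 0.455 | 0.476 | 0.451 | 0.234 |
| 2.0 | 0.250 | 0.333 | 0.250 | 0.5 |

The two standard curves cross at $B=1$. The middle piece of (6) is their common tangent.

## 5 Conclusion

Under the condition of Theorem 1(b), the best groupwise use of a budget is described by at most two Wishart blocks. For a Gaussian prior, the optimum is explicit and is attained by PCA.

Two cases are not settled here. For $1/40<B<4\sqrt2$, we have not excluded an improvement by profiles for which $\sigma$ stays bounded away from zero. For priors where $F(s)/s$ is not strictly decreasing, such as very sparse priors, Theorem 1 gives only a lower bound.

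## A Proofs of Main Results

### A.1 Preliminaries

For a nonnegative matrix $S$ and a nonnegative vector $r$, the map $m\mapsto F(r+Sm)$ is monotone and continuous. Iterating it from the all-ones vector gives its largest fixed point. This fixed point dominates every $m\ge0$ satisfying $m\le F(r+Sm)$.

**Lemma 5.** *Let $\beta$ be a probability vector, and let $S\ge0$ be a matrix such that $w_{k\ell}=\beta_kS_{k\ell}$ is symmetric. If $r\ge0$ and $\theta=F(r+S\theta)$ has positive entries, then*
$$\sum_k\beta_k\theta_k\le\mathcal M\Big(\sum_k\beta_kr_k+\frac12\sum_{k,\ell}w_{k\ell}\Big).$$

*Proof.* Put $s=r+S\theta$ and define

$$p_k=\frac{\beta_kr_k}{s_k},\qquad p_{k\ell}=\frac{w_{k\ell}}2\Big(\frac{\theta_\ell}{s_k}+\frac{\theta_k}{s_\ell}\Big).$$

By the symmetry of $w$, these weights sum to $\sum_k\beta_k(r+S\theta)_k/s_k=1$. From (3),

$$p_{k\ell}\mathsf B(s_k,s_\ell)=\frac{w_{k\ell}}2,\qquad p_{k\ell}\mathsf M(s_k,s_\ell)=\frac{w_{k\ell}}2\theta_k\theta_\ell\Big(\frac1{s_k}+\frac1{s_\ell}\Big).$$

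Give weight $p_k$ to the point $(s_k,F(s_k))$ and weight $p_{k\ell}$ to the point $(\mathsf B(s_k,s_\ell),\mathsf M(s_k,s_\ell))$. The barycenter is

$$\Big(\sum_k\beta_kr_k+\frac12\sum_{k,\ell}w_{k\ell},\ \sum_k\beta_k\theta_k\Big).$$

Points of the second kind lie on or below the graph of $\mathcal M$ by definition. Points of the first kind do so by continuity, since $(\mathsf B(s,t),\mathsf M(s,t))\to(s,F(s))$ as $t\to\infty$. Concavity completes the proof. ∎

**Lemma 6.** *Let $Y'=\sqrt\epsilon\,x+W'$ be an additional observation with independent standard Gaussian noise. Then*
$$\mathsf{mmse}(Y,Y')\le\mathsf{mmse}_\pm(Y)+4/\sqrt{n\epsilon}.$$

*Proof.* It suffices to consider estimators $\hat x(Y)$ whose error up to sign is at most one. These satisfy $\mathbb E\|\hat x\|\le2\sqrt n$. Multiply $\hat x$ by the sign of $\langle\hat x,Y'\rangle$. Given $(x,Y)$ with $\hat x\ne0$, the expected excess over $\min_\pm\|x\mp\hat x\|^2$ is

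$$4|\langle\hat x,x\rangle|\;\Phi\big(-\sqrt\epsilon\,|\langle\hat x,x\rangle|/\|\hat x\|\big),$$

where $\Phi$ is the standard normal distribution function. Since $t\Phi(-t)\le1/2$, this is at most $2\|\hat x\|/\sqrt\epsilon$. ∎

**The groupwise formula.** Consider (2) with direct observations of common strength $r\ge0$. Put $S_{k\ell}=(\Lambda_{k\ell}+\Lambda_{\ell k})\beta_\ell$ and $D(s)=\frac12\int_0^sF$. For $m\in[0,1]^K$, define

$$\Psi(m)=\sum_k\beta_k\inf_{\tilde r\ge0}\Big\{D(r+\tilde r)-\frac{\tilde rm_k}2\Big\}+\frac14\sum_{k,\ell}\beta_kS_{k\ell}m_km_\ell .$$

We use two results of Behne and Reeves (2022, Theorem 2 and Appendix A.4), written in the variables $m_k=q_k/\beta_k$.

1. Suppose that all entries of $\Lambda$ are positive and that $\Psi$ has a unique maximizer $m$. Then $n^{-2}\mathbb E\|\mathbb E[xx^\top\mid Y]\|_F^2\to(\beta^\top m)^2$. If $r>0$, then also $n^{-1}\mathbb E\|\mathbb E[x\mid Y]\|^2\to\beta^\top m$.
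2. For fixed $r$ and fixed off-diagonal entries of $\Lambda$, the maximizer is unique for almost every choice of diagonal entries.

For $m_k<1$, differentiation gives

$$\partial_k\Psi(m)=\frac{\beta_k}2\Big[(Sm)_k-\big(F^{-1}(m_k)-r\big)_+\Big].\tag{9}$$

This is nonnegative at $m_k=0$ and tends to $-\infty$ as $m_k\to1$. It therefore vanishes at every maximizer. Consequently, every maximizer satisfies $m\le F(r+Sm)$, with equality in each coordinate where $(Sm)_k>0$.

### A.2 Proof of Theorem 1

**Lower bound.** Add direct observations with $r=\epsilon$. Increase each entry of $\Lambda$ by an amount in $(0,\epsilon)$, chosen so that the maximizer $m$ is unique. These changes cannot increase the errors, and the new budget is at most $B+2\epsilon$.

The maximizer is dominated by the largest fixed point, which is positive. Lemma 5 therefore gives $\beta^\top m\le\mathcal M(B+2\epsilon)$. Apply the groupwise formula, together with Lemma 6 for the vector error, and let $\epsilon\to0$.

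**Construction.** Choose $B'<B$ close to $B$ and a nearly optimal family in (5) for $B'$. With the pairs $(s_j,t_j)$ fixed, (5) is a linear program with two constraints. It has an optimal solution with either two positive weights summing to one, or a single positive weight.

For each positive weight $p_j$, take the block (4), multiply its proportions by $p_j$, and divide its entry of $\Lambda$ by $p_j$. Put any remaining variables in one more group. The resulting model has at most four groups and budget at most $B'$. It has a nonzero fixed point $m^0$ with $\beta^\top m^0$ as close to $\mathcal M(B)$ as desired.

Now add $B-B'$ to every entry of $\Lambda$. For $r\ge0$, let $\theta^r$ be the largest fixed point of the new model with direct observations of strength $r$. Then $\theta^r\ge m^0$, all entries of $\theta^r$ are positive, and $\theta^r\downarrow\theta^0$ as $r\downarrow0$.

We claim that $\theta^r$ is the unique maximizer of $\Psi$. For $0<\tau<1$, the assumption on $F$ gives, in every coordinate,

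$$F(r+\tau S\theta^r)\ge F\big(\tau(r+S\theta^r)\big)>\tau\theta^r.\tag{10}$$

By (9) and (10), $\Psi(\tau\theta^r)$ is strictly increasing in $\tau$, so zero is not a maximizer. Since $S$ is positive, any maximizer $m$ is then a positive fixed point. If $\tau=\min_km_k/\theta^r_k$ were less than one, then (10) would give $m>\tau\theta^r$ in every coordinate, a contradiction. Hence $m=\theta^r$. The groupwise formula now proves the statement about the matrix error.

**Estimating the vector.** Let $Y'$ denote the direct observations of strength $r>0$, and set

$$a_r=\beta^\top\theta^r,\quad X_0=\mathbb E[xx^\top\mid Y],\quad X_r=\mathbb E[xx^\top\mid Y,Y'],\quad h=\mathbb E[x\mid Y,Y'].$$

Orthogonality gives $\mathbb E\|X_r-X_0\|_F^2=n^2(a_r^2-a_0^2+o(1))$. Since $X_r-hh^\top$ is positive semidefinite,

$$\mathbb E\|X_r-hh^\top\|_F^2\le\mathbb E\|X_r\|_F^2-(\mathbb E\|h\|^2)^2=o(n^2).$$

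Choose $v=v(Y)$ to minimize $\|X_0-vv^\top\|_F$. Then

$$\min_\pm\|v\mp h\|^4\le\|v-h\|^2\|v+h\|^2\le2\|vv^\top-hh^\top\|_F^2\le8\|X_0-hh^\top\|_F^2.$$

The triangle inequality yields

$$\limsup_{n\to\infty}\sqrt{\mathsf{mmse}_\pm}\le\sqrt{1-a_r}+\big(8(a_r^2-a_0^2)\big)^{1/4}.$$

Letting $r\to0$ completes the proof. ∎

### A.3 Proof of Theorem 2

Put $\xi=1/s$, $\zeta=1/t$, $z=\xi+\zeta$ and $N=z+z^2-2\xi\zeta$. For $F(s)=s/(1+s)$, equation (3) becomes

$$\mathsf B=\frac{1+z+\xi\zeta}N,\qquad\mathsf M=\frac zN.$$

Thus $1+2\mathsf B=(z^2+3z+2)/N$. With $h=1/z$, we obtain

$$\mathsf M=\frac{1+2\mathsf B}{3+2h+1/h}.\tag{11}$$

For fixed $z$, the product $\xi\zeta$ ranges over $(0,z^2/4]$, so $\mathsf B$ ranges over $(h,h+\frac12]$. At budget $B$, the possible values of $h$ are therefore the positive numbers in $[B-\frac12,B)$.

The denominator of (11) is convex and is minimized at $h=1/\sqrt2$. The best choices in the three regimes are $h\uparrow B$, $h=1/\sqrt2$ and $h=B-\frac12$. They give the overlap $1-\mathcal E(B)$.

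The function $1-\mathcal E$ vanishes at zero and is increasing. It is concave because each piece is concave and the one-sided derivatives at both junctions equal $6-4\sqrt2$. Taking mixtures in (5) therefore gives no improvement, and $\mathcal M=1-\mathcal E$.

From (4), we have $\beta_1\beta_2=\mathsf B\,\xi\zeta/N$. Also, $\mathsf B-h=(1+2h)\xi\zeta/N$. Hence

$$\beta_1\beta_2=\frac{\mathsf B(\mathsf B-h)}{1+2h},$$

which gives the stated proportions.

It remains to analyze PCA. Write $L=\Lambda_{12}$, and let $(u,v)$ be the leading pair of unit singular vectors of $Y_{12}$. Benaych-Georges and Nadakuditi (2012) show that if $L^2\beta_1\beta_2>1$, then the limit of $\|Y_{12}\|_{\rm op}/\sqrt n$ exceeds that of $\|W_{12}\|_{\rm op}/\sqrt n$, and

$$\frac{\langle u,\boldsymbol x_1\rangle^2}{\|\boldsymbol x_1\|^2}\to\frac{L^2\beta_1\beta_2-1}{L\beta_1(1+L\beta_2)}.$$

The limit for $v$ is obtained by exchanging the groups. For the block (4), we have $L^2\beta_1\beta_2=(1+s)(1+t)>1$, and the two limits equal $F(s)$ and $F(t)$.

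Since $u^\top Y_{12}v>\|W_{12}\|_{\rm op}$ with high probability, the inner products $\langle u,\boldsymbol x_1\rangle$ and $\langle v,\boldsymbol x_2\rangle$ have the same sign. The estimator

$$\hat x=\big(\sqrt{n\beta_1F(s)}\,u,\ \sqrt{n\beta_2F(t)}\,v\big)$$

therefore has limiting error $1-\mathsf M(s,t)$ up to a global sign. In the first regime, let $h\uparrow B$ sufficiently slowly with $n$. ∎

### A.4 A Bound from Self-Avoiding Walks

From now on the prior is Gaussian. Write $m_i=\mathbb E[\mathbb E[x_i\mid Y]^2]$, so that $\mathsf{mmse}=1-\frac1n\sum_im_i$. We will use the identity

$$F(s)=(1-c)^2+c^2s\qquad\text{for }c=1/(1+s).\tag{12}$$

A self-avoiding walk $\gamma$ is a nonempty sequence of distinct indices. We denote its last index by $k=k(\gamma)$, and write $\gamma j$ for the sequence obtained by appending $j$. Given real coefficients $c_\gamma$, define, starting with the longest walks,

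$$V_\gamma=(1-c_\gamma)^2+c_\gamma^2\Big(r_k+2\sum_{j\in\gamma}\lambda_{kj}+\sum_{j\notin\gamma}\lambda_{kj}V_{\gamma j}\Big).\tag{13}$$

**Lemma 7.** *For each $i$ there is a polynomial $\rho_i(x,W)$, given by (14) below, such that*
$$\mathbb E[\rho_i\mid Y]=\mathbb E[x_i\mid Y],\qquad\mathbb E\rho_i^2\le V_{(i)}.$$
*In particular, $m_i\le V_{(i)}$.*

*Proof.* Regard $Y$ as a function of the independent standard Gaussian variables $(x,W)$. The operator

$$\mathcal D_k=\partial_{x_k}-\sqrt{r_k}\,\partial_{W_k}-\sum_{j\ne k}\sqrt{\lambda_{kj}}\,x_j\,\partial_{W_{kj}}$$

annihilates every coordinate of $Y$. Its Gaussian adjoint is

$$\delta_k=(x_k-\partial_{x_k})-\sqrt{r_k}\,(W_k-\partial_{W_k})-\sum_{j\ne k}\sqrt{\lambda_{kj}}\,x_j\,(W_{kj}-\partial_{W_{kj}}).$$

For a polynomial $v$ and a smooth compactly supported $g$, we have $\mathbb E[g(Y)\,\delta_kv]=\mathbb E[v\,\mathcal D_kg(Y)]=0$. Thus $\mathbb E[\delta_kv\mid Y]=0$.

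For any walk $\gamma$ that traverses each unordered pair $e$ exactly $n_e$ times, set

$$H_\gamma=\prod_e\lambda_e^{n_e/2}\,\mathrm{He}_{n_e}(W_e),\qquad\lambda_\gamma=\prod_e\lambda_e^{n_e},$$

where $\mathrm{He}_a$ is the monic Hermite polynomial of degree $a$. Since $(w-\partial_w)\mathrm{He}_a=\mathrm{He}_{a+1}$,

$$\delta_kH_\gamma=x_kH_\gamma-\sqrt{r_k}\,W_kH_\gamma-\sum_{j\ne k}x_jH_{\gamma j}.$$

Let $C_\gamma$ be the product of $c_{\gamma'}$ over the proper nonempty initial segments $\gamma'$ of $\gamma$, with $C_{(i)}=1$. Define $\rho_i=x_i-\sum_\gamma C_\gamma c_\gamma\,\delta_kH_\gamma$, where the finite sum runs over the self-avoiding walks from $i$. This has the required conditional mean. Collecting terms gives

$$\rho_i=\sum_\gamma C_\gamma\Big[(1-c_\gamma)\,x_kH_\gamma+c_\gamma\sqrt{r_k}\,W_kH_\gamma+c_\gamma\sum_{j\in\gamma,\,j\ne k}x_jH_{\gamma j}\Big].\tag{14}$$

Each term is a multiple of a product of Hermite polynomials, and distinct products are orthogonal. No product occurs in two of the three kinds of term. A self-avoiding walk from $i$ is determined by its edges, so each product of the first two kinds occurs once. For the third kind there are two cases.

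- If $j$ immediately precedes $k$, then $\gamma j$ is a path whose last edge is doubled. This product occurs once, and $\mathbb EH_{\gamma j}^2=2\lambda_\gamma\lambda_{kj}$.
- Otherwise, $\gamma j$ is a path followed by a cycle of length at least three, and $\mathbb EH_{\gamma j}^2=\lambda_\gamma\lambda_{kj}$. This product occurs twice, once for each orientation of the cycle. We bound its squared coefficient using $(a+b)^2\le2a^2+2b^2$.

Therefore

$$\mathbb E\rho_i^2\le\sum_\gamma C_\gamma^2\lambda_\gamma\Big[(1-c_\gamma)^2+c_\gamma^2\Big(r_k+2\sum_{j\in\gamma}\lambda_{kj}\Big)\Big].$$

Unrolling (13) shows that the right side is $V_{(i)}$. ∎

### A.5 Proof of Theorem 3

**Lemma 8.** *Let $\theta$ solve (8), and suppose that $u_i=1-\theta_i\le\bar u<1$ for all $i$. Then*

$$\sum_im_i\le\sum_i\theta_i+\Big[\frac{\bar u}{(1-\bar u)^3}-\frac25(1-\bar u)^3\Big]\sum_{i,j}u_i^3\lambda_{ij}^2 .$$

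*Proof.* Put $s_i=r_i+\sum_j\lambda_{ij}\theta_j$, so that $u_i=1/(1+s_i)$ and $u_is_i=\theta_i$. Apply Lemma 7 with $c_\gamma=u_{k(\gamma)}$.

*The excess from returning walks.* Let $A_{kj}=u_k^2\lambda_{kj}$. Subtracting (12) from (13) gives

$$V_\gamma-\theta_k=\sum_{j\in\gamma}A_{kj}(1+u_j)+\sum_{j\notin\gamma}A_{kj}(V_{\gamma j}-\theta_j).$$

Unroll this recursion. Each resulting walk consists of a path from $i$ to some $j$, followed by a closed walk at $j$ of length at least two. All weights are nonnegative, so

$$V_{(i)}-\theta_i\le\sum_jG_{ij}(1+u_j)\sum_{a\ge2}(A^a)_{jj},\qquad G=\sum_{a\ge0}A^a.\tag{15}$$

Let $y_j=u_j\theta_j>0$. Since $(A\theta)_j\le u_j^2s_j=y_j$ and $y\le\bar u\theta$, we have $Ay\le\bar uy$. Hence the spectral radius of $A$ is at most $\bar u$, and $Gy\le y/(1-\bar u)$.

With $U=\operatorname{diag}(u)$, write $A=UTU^{-1}$, where $T_{jk}=u_j\lambda_{jk}u_k$ is symmetric. Then $\|T\|_{\rm op}\le\bar u$, and

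$$\sum_{a\ge2}(A^a)_{jj}=\big(T^2(I-T)^{-1}\big)_{jj}\le\frac{u_j^2}{1-\bar u}\sum_k\lambda_{jk}^2u_k^2 .$$

The matrix $GU^2=U(I-T)^{-1}U$ is symmetric, and $u_i^2\le\bar uy_i/(1-\bar u)$. Therefore

$$\sum_iG_{ij}u_j^2=\sum_iG_{ji}u_i^2\le\frac{\bar u}{(1-\bar u)^2}\,u_j\theta_j .$$

Sum (15) over $i$ and use these two estimates. Since $\theta_j(1+u_j)\le1$ and $u_ju_k^2\le(u_j^3+2u_k^3)/3$, we get

$$\sum_i(\mathbb E\rho_i^2-\theta_i)\le\frac{\bar u}{(1-\bar u)^3}\sum_{j,k}u_j^3\lambda_{jk}^2.\tag{16}$$

*The correction.* Put $\sigma_i=\sum_j\lambda_{ij}^2$ and $Q_i=\sum_j\lambda_{ij}(x_j^2-1)$. The variable

$$\eta_i=\delta_iQ_i=\Big(x_i-\sqrt{r_i}\,W_i-\sum_j\sqrt{\lambda_{ij}}\,x_jW_{ij}\Big)Q_i$$

has zero conditional mean given $Y$. The second and third moments of $x_j^2-1$ are $2$ and $8$, so

$$\mathbb E\eta_i^2=\mathbb E[(1+d_i+Q_i)Q_i^2]=2(1+d_i)\sigma_i+8\sum_j\lambda_{ij}^3\le\frac{10\,\sigma_i}{u_i(1-\bar u)}.$$

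The last step uses $\lambda_{ij}\le d_i\le s_i/(1-\bar u)$.

Only the terms of (14) with Hermite degree at most one in $W$ can correlate with $\eta_i$. These terms are

$$\theta_ix_i+u_i\sqrt{r_i}\,W_i+u_i\sum_j\theta_j\sqrt{\lambda_{ij}}\,x_jW_{ij}.$$

Now $Q_i$ is centered and independent of $x_i$, and $\mathbb E[x_j^2Q_i]=2\lambda_{ij}$. It follows that

$$\mathbb E[\rho_i\eta_i]=-2u_i\sum_j\theta_j\lambda_{ij}^2\le-2u_i(1-\bar u)\sigma_i .$$

For every real $a$, Jensen's inequality gives $m_i\le\mathbb E(\rho_i+a\eta_i)^2$. Minimizing over $a$ yields

$$m_i\le\mathbb E\rho_i^2-\frac25(1-\bar u)^3u_i^3\sigma_i,$$

which also holds when $\sigma_i=0$. Summing over $i$ and applying (16) proves the lemma. ∎

Suppose now that all degrees are at least $7$. At the constant vector $6/7$, the right side of (8) is at least $F(6)=6/7$. The largest solution therefore has $\theta_i\ge6/7$ for all $i$. With $\bar u=1/7$, the bracket in Lemma 8 equals

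$$\frac{49}{216}-\frac{432}{1715}<0.$$

This proves Theorem 3. ∎

### A.6 Proof of Theorem 4

We apply Lemma 5 with one group per variable, that is, with $\beta_i=1/n$ and $S=(\lambda_{ij})$. By Theorem 2, $\mathcal M$ is continuously differentiable and $1$-Lipschitz.

**Part (a).** Add $\epsilon>0$ to every $r_i$, which cannot decrease any $m_i$. Lemma 8 then applies with $\bar u=1/(1+\epsilon)$, and $\bar u^4/(1-\bar u)^3\le\epsilon^{-3}$. Together with Lemma 5, this gives

$$\frac1n\sum_im_i\le\mathcal M(B+\epsilon)+\frac\sigma{\epsilon^3}\le\mathcal M(B)+\epsilon+\frac\sigma{\epsilon^3}.$$

Take $\epsilon=\sigma^{1/4}$, or let $\epsilon\to0$ if $\sigma=0$.

**Part (b).** Fix $B_0$ in one of the two stated ranges, and let $\mu=\mathcal M'(B_0)$ and $\kappa=\mathcal M(B_0)-\mu B_0\ge0$. We will show that every profile, whatever its budget $B$, satisfies

$$\frac1n\sum_im_i\le\kappa+\mu B.\tag{17}$$

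Taking $B_0=B$ then proves (b). The statements for $\mathsf{mmse}_\pm$ follow by adding $n^{-1/3}$ to every $r_i$, applying (a) or (17), and using Lemma 6.

**Large budgets.** If $B_0\ge4\sqrt2$, then $\mu=1/(2B_0^2)\le1/64$. We first reduce to the case where all degrees are at least $7$.

Revealing all coordinates other than $x_i$ and applying Jensen's inequality shows that $v=1-m_i\ge1/(1+d_i)$. If $d_i<7$, increase $r_i$ by $\epsilon=7-d_i$. This is equivalent to adding an independent direct observation of strength $\epsilon$. A linear update of the previous estimator reduces its error from $v$ to $v/(1+\epsilon v)$. Thus $m_i$ increases by at least

$$\frac{\epsilon v^2}{1+\epsilon v}\ge\frac\epsilon{8(1+d_i)}\ge\mu\epsilon,$$

and no other $m_j$ decreases. Hence $\frac1n\sum_im_i-\mu B$ does not decrease.

After doing this for each deficient vertex, Theorem 3 and Lemma 5 bound the average overlap by $\mathcal M$ at the new budget. Since $\mathcal M$ lies below its tangent at $B_0$, (17) follows.

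**Small budgets.** If $B_0\le1/40$, then $\mu\ge(40/41)^2>0.95$. In this range $\mathcal M=F$, so concavity gives $F(d)\le\kappa+\mu d$ for all $d\ge0$. Vertices of degree zero have $m_i=0$ and may be ignored.

Choose the coefficients in (13) according to (12), starting with the longest walks. Then

$$V_\gamma=F\Big(r_k+2\sum_{j\in\gamma}\lambda_{kj}+\sum_{j\notin\gamma}\lambda_{kj}V_{\gamma j}\Big)\le F(2d_k).$$

Define

$$p_i=\frac1{1+d_i},\qquad t_j=r_j+\sum_k\lambda_{jk}F(2d_k),\qquad e_{ij}=1-V_{(i,j)}.$$

The recursion gives

$$e_{ij}\ge\max\Big\{\frac1{1+d_j+\lambda_{ij}},\ \frac1{1+t_j+2\lambda_{ij}}\Big\}.\tag{18}$$

Call $j$ a *hub* if $t_j\ge2$. For a hub, we use

$$m_j-\kappa\le F(t_j)=\frac{r_j}{1+t_j}+\sum_i\lambda_{ij}\frac{F(2d_i)}{1+t_j}.\tag{19}$$

For any other vertex $i$, Lemma 7 gives $m_i\le F(d_i-\sum_j\lambda_{ij}e_{ij})$. Bounding $F$ by its tangent at $d_i$ yields

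$$m_i-\kappa\le\psi_ir_i+\sum_j\lambda_{ij}(\psi_i-p_i^2e_{ij}),\qquad\psi_i=\frac{F(d_i)-\kappa}{d_i}\le\min\{\mu,p_i\}.\tag{20}$$

Sum (19) and (20) over the vertices. Each $r_i$ has coefficient at most $\mu$. It remains to prove the same for the total coefficient of each $\lambda_{ij}$. We use $\lambda_{ij}\le\min\{d_i,d_j\}$ throughout.

*Both endpoints are hubs.* The coefficient is at most $2/3$.

*Only $j$ is a hub.* Write $p=p_i$. By (18), $e_{ij}\ge p/(1+t_j)$. Also $F(2d_i)\le2(1-p)$. The coefficient is therefore at most

$$\min\{\mu,p\}+\frac{2(1-p)-p^3}{1+t_j}.$$

If $p\ge4/5$, the fraction is negative. Otherwise, the expression is at most $p+\frac23(1-p)\le14/15<\mu$.

*Neither endpoint is a hub.* Label the endpoints so that $p=p_i\ge p'=p_j$. By (18), $e_{ij}\ge p\max\{p',1/3\}$ and $e_{ji}\ge p^2$. The coefficient is thus at most

$$p+p'-p^3\max\{p',p/3\}-p^2p'^2 .$$

This expression increases with $p'$ on $[0,p/3]$, so we may assume that $p'=\tau p$ with $1/3\le\tau\le1$. Maximizing over $p$ gives

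$$(1+\tau)\,p\,(1-\tau p^3)\le\tfrac34(1+\tau)(4\tau)^{-1/3}.$$

The right side is convex in $\log\tau$. Its values at the endpoints are $(3/4)^{1/3}<0.91$ and $\frac32\,4^{-1/3}<0.945$, both less than $\mu$.

All coefficients are therefore at most $\mu$, which proves (17). ∎
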